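# Sequence Design via Majorization-Minimization: Iteration Lower Bounds and a Cube-Root Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Majorization-minimization (MM) is a standard way to design unit-modulus sequences with a low integrated sidelobe level (ISL), and its slow convergence is usually attributed to loose majorizers. We study how much any better separable majorizer could gain, for the unweighted ISL and large length $N$. From a uniformly random start, with probability at least $0.99$, the MWISL and MWISL-Diag algorithms of Song, Babu and Palomar need $\Omega(N)$ iterations to lower the ISL by a fixed fraction or to reach approximate stationarity. Every MM algorithm with separable majorizers needs $\Omega(N^{1/4})$ iterations, and $\Omega(N^{1/3})$ if its majorizers have a fixed relative margin. We then construct a randomized MM algorithm with such a margin. From any start with ISL at most $N^2$, it reaches approximate stationarity in $O(N^{1/3}\log^2N)$ expected iterations. An iteration costs three fast Fourier transforms (FFTs), apart from a validity test that passes with overwhelming probability. Hence $1/3$ is the optimal exponent for separable majorizers with a fixed margin.

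## I. Introduction

Radar, sonar and synchronization systems use unit-modulus sequences $\{x_n\}_{n=1}^N$ whose aperiodic autocorrelations

$$r_k=\sum_{n=1}^{N-k}x_n^*x_{n+k}=r_{-k}^*,\qquad k=0,\dots,N-1,$$

are small for $k\ne0$. The usual figure of merit is $\mathrm{ISL}=\sum_{k=1}^{N-1}|r_k|^2$, which is the unit-weight case of the weighted metric $\mathrm{WISL}=\sum_{k=1}^{N-1}w_k|r_k|^2$.

The CAN algorithm [1] minimizes a related criterion. The MISL algorithm [2] minimizes the ISL itself by MM, with a closed-form phase update. Song, Babu and Palomar [3] extended this approach to the WISL with the MWISL algorithm. They then tightened its majorizer by finding a diagonal matrix of minimum trace, which gave MWISL-Diag. They proved that limit points are stationary, and they attributed the slow convergence to their successive majorization steps. Later work pursued tighter surrogates [4], [5] and block updates [6]. To our knowledge, none of these papers bounds the number of iterations in terms of $N$, or determines what the best majorizer could achieve.

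In this paper we address both questions for the ISL and large $N$.

1. Under the trace criterion, little can be gained. At any sequence with ISL at most $N^2$, the total curvature of MWISL-Diag is within a factor $4+o(1)$ of the least possible (Proposition 2).
2. From a random start, MISL, MWISL and MWISL-Diag need $\Omega(N)$ iterations to make fixed relative progress. Any choice of separable majorizers needs $\Omega(N^{1/4})$, and $\Omega(N^{1/3})$ under a fixed margin (Theorem 5). These bounds allow unlimited computation in choosing the majorizer.
3. Lowering the curvature from order $N^2$ to order $N$ on a random set of at most $N^{2/3}$ entries gives a valid majorizer with a margin. From any start with ISL at most $N^2$, the resulting algorithm reaches approximate stationarity in $O(N^{1/3}\log^2N)$ expected iterations (Theorem 9).

The exponent has a simple origin. A separable majorizer that allows $m$ entries to move freely must also cover the case in which they form a pure tone. That tone costs about $m^4/N$, whereas the first-order gain is about $mN$. The two balance at $m=N^{2/3}$.

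Larger steps on random blocks are a known device in parallel coordinate descent [7], [8], where the block size is limited by a quadratic form. Here the limit comes from the quartic term. Our lower bounds concern global majorizers. They do not apply to the backtracking and extrapolation schemes of [2], [3], and we do not claim to outperform those schemes.

Section II sets up the problem and Section III proves the lower bounds. Section IV derives the algorithm, Section V analyzes it, and Section VI concludes. Three technical proofs are given in the appendices.

*Notation:* Vectors and matrices are boldface, $\circ$ is the Hadamard product, and $\|\mathbf A\|$ is the spectral norm. The vector $\mathbf v_I$ agrees with $\mathbf v$ on $I$ and is zero elsewhere, and $\mathbf A_{I,J}$ is a submatrix. We write $\hat v(\theta)=\sum_nv_ne^{jn\theta}$. The symbol $\int$ denotes the mean over $\theta\in[0,2\pi)$, and $\|\hat v\|_q$ is the corresponding $L^q$ norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Throughout, $N$ is sufficiently large.

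## II. Problem Formulation

### A. The Objective

Let $\mathcal C=\{\mathbf x\in\mathbf C^N:|x_n|=1\text{ for all }n\}$ and $\mathcal S=\{\mathbf x\in\mathcal C:\mathrm{ISL}\le N^2\}$. We minimize

$$f(\mathbf x)=\tfrac12\|\hat x\|_4^4,$$

which equals $\mathrm{ISL}+N^2/2$ on $\mathcal C$. At a given point $\mathbf x$, put

$$\mathbf T=[r_{m-n}]_{m,n=1}^N,\qquad \mathbf g=\mathbf T\mathbf x,\qquad \Lambda=\max_{0\le i<2N}|\hat x(\pi i/N)|^2 .$$

Then $\mathbf v^H\mathbf T\mathbf v=\int|\hat x|^2|\hat v|^2$ and $\mathbf x^H\mathbf g=2f(\mathbf x)$. Embedding $\mathbf T$ in a circulant matrix of order $2N$ gives $\|\mathbf T\|\le\Lambda$. On $\mathcal C$ we also have $N\le\Lambda\le N^2$.

The Cauchy–Schwarz inequality, applied to the coefficients of $\hat v^2$, gives

$$\|\hat v\|_\infty^4\le2N\|\hat v\|_4^4 .\tag{1}$$

On $\mathcal S$ we have $\|\hat x\|_4^4=\sum_{|k|<N}|r_k|^2\le3N^2$, and therefore

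$$\Lambda\le\sqrt6\,N^{3/2},\qquad\|\mathbf g\|_\infty\le\sqrt3\,N^{3/2}.\tag{2}$$

The error of the linear approximation at $\mathbf x$ is

$$D(\mathbf v)=f(\mathbf x+\mathbf v)-f(\mathbf x)-2\,\mathrm{Re}(\mathbf g^H\mathbf v).$$

**Lemma 1.** *For all $\mathbf x,\mathbf v\in\mathbf C^N$,*

$$\tfrac16\|\hat v\|_4^4\le D(\mathbf v)\le4\mathbf v^H\mathbf T\mathbf v+\tfrac32\|\hat v\|_4^4 .$$

*In particular, $f$ is convex.*

*Proof:* Put $a=|\hat x||\hat v|$, $d=|\hat v|^2$ and $s=d+2\,\mathrm{Re}(\hat x^*\hat v)$. Expanding $(|\hat x|^2+s)^2$ gives $D(\mathbf v)=\int(a^2+s^2/2)$. Now use $d^2\le(|s|+2a)^2\le6(a^2+s^2/2)$ and $s^2\le(d+2a)^2\le3d^2+6a^2$. ∎

### B. Classes of Majorization Functions

A *majorizer* at $\mathbf x$ is a function $u$ with $u\ge f$ on $\mathcal C$ and $u(\mathbf x)=f(\mathbf x)$. An MM iteration moves to a minimizer $\mathbf x^+$ of $u$ over $\mathcal C$. We call $u$ *separable* if $u(\mathbf z)=\sum_nu_n(z_n)$ for arbitrary functions $u_n$.

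An important subclass consists of the *diagonal* majorizers

$$u(\mathbf z)=f(\mathbf x)+2\,\mathrm{Re}\big(\mathbf g^H(\mathbf z-\mathbf x)\big)+\sum_nb_n|z_n-x_n|^2,\tag{3}$$

with real *curvatures* $b_n$. On $\mathcal C$, this function equals $f(\mathbf x)+2\,\mathrm{Re}(\mathbf y^H(\mathbf x-\mathbf z))$, where $\mathbf y=\mathbf b\circ\mathbf x-\mathbf g$. Hence $x_n^+=e^{j\arg(y_n)}$, and

$$f(\mathbf x)-f(\mathbf x^+)\ge2\sum_n\big(|y_n|-\mathrm{Re}(y_n^*x_n)\big)=\sum_n|y_n||x_n^+-x_n|^2 .\tag{4}$$

Conversely, every majorizer that is affine in $\mathbf z$ has the form (3), because its phase derivatives at $\mathbf x$ must agree with those of $f$.

With unit weights, the algorithms of [2], [3] are diagonal, with the following curvatures.

| Algorithm | Curvature $b_n$ |
|---|---|
| MISL | $N^2+\Lambda$ |
| MWISL | $N^2+\lambda_u$ |
| MWISL-Diag | $\lambda_u-\lambda_B+\sum_{m=1}^N(N-\lvert m-n\rvert)$ |

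Here $\lambda_u\in[0,\Lambda]$ and $\lambda_B\in[-N,0]$ are the eigenvalue bounds defined in [3]. In all three cases $b_n\ge N^2/2$.

We say that $u$ has *margin* $\eta\in(0,1]$ if

$$u(\mathbf z)\ge f(\mathbf z)+\eta D(\mathbf z-\mathbf x)\quad\text{for all }\mathbf z\in\mathcal C.$$

For example, multiplying the curvatures of any diagonal majorizer by $1+\eta$ gives a majorizer with margin $\eta$.

### C. Approximate Stationarity

We use the standard proximal-gradient gap (see, e.g., [9]) with curvature $50N$:

$$\Gamma(\mathbf x)=\max_{\mathbf z\in\mathcal C}\Big\{-2\,\mathrm{Re}\big(\mathbf g^H(\mathbf z-\mathbf x)\big)-50N\|\mathbf z-\mathbf x\|_2^2\Big\}.$$

With $\mathbf y=50N\mathbf x-\mathbf g$, we have $\Gamma=\sum_n\gamma_n$, where $\gamma_n=2(|y_n|-\mathrm{Re}(y_n^*x_n))\ge0$. Since $\mathrm{Re}(\mathbf y^H\mathbf x)\le50N^2$,

$$\|\mathbf y\|_1\le50N^2+\Gamma/2,\qquad\|\mathbf g\|_1\le100N^2+\Gamma/2 .\tag{5}$$

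The gradient of $f$ with respect to the phases is $2\boldsymbol\tau$, where $\tau_n=\mathrm{Im}(x_n^*g_n)$. From $\tau_n^2\le\gamma_n|y_n|$ we get $\|\boldsymbol\tau\|_1^2\le\Gamma(50N^2+\Gamma/2)$. Thus a small gap forces a small gradient.

In the other direction, Lemma 1 gives $D(\mathbf v)\le10N\|\mathbf v\|_2^2$ for any feasible change of a single entry. So $\Gamma=0$ at every point that no such change can improve. We call $\mathbf x$ *$\epsilon$-stationary* if $\Gamma(\mathbf x)\le\epsilon N^2$.

## III. Lower Bounds for Majorization-Minimization

### A. The Total Curvature

We begin with the criterion used in [3], the trace of the majorizing matrix.

**Proposition 2.** *Every diagonal majorizer at any $\mathbf x\in\mathcal C$ satisfies $\sum_nb_n\ge N^3/6$.*

*Proof:* The sequences $\mathbf z=\pm\mathbf 1$ both have ISL equal to $\sum_{k=1}^{N-1}k^2\ge N^3/3-N^2/2$. Averaging $u\ge f$ over them gives

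$$f(\mathbf x)+2\,\mathrm{Re}(\mathbf y^H\mathbf x)\ge N^3/3 .$$

The left side equals $2\sum_nb_n-3f(\mathbf x)$, and $f\ge0$. ∎

On $\mathcal S$, MWISL-Diag has $\sum_nb_n=(2/3+o(1))N^3$ by (2). It is therefore optimal within a factor $4+o(1)$.

Proposition 2 also applies to the surrogate in [5, eqs. (42)–(43)], whose curvature in our normalization is at most $2\Lambda$. By (2), that surrogate is not a global majorizer at any point of $\mathcal S$ when $N$ is large. This does not affect the numerical speed reported in [5].

### B. How Far the Iterates Can Move

The main observation is that a separable majorizer guarantees descent for every partial update, as well as for the full one.

**Lemma 3.** *Let $\mathbf x^{(0)}\in\mathcal S$, and let $\{\mathbf x^{(l)}\}$ be generated by MM with separable majorizers chosen in any way. Then the following hold for every $L$.*

*(a) $\|\mathbf x^{(L)}-\mathbf x^{(0)}\|_1\le CLN^{3/4}$.*

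*(b) If every majorizer has margin $\eta$, then $\|\mathbf x^{(L)}-\mathbf x^{(0)}\|_1\le C\eta^{-1/4}(LN)^{3/4}$.*

*(c) If every majorizer is diagonal with $\min_nb_n\ge N^2/6$, then $\|\mathbf x^{(L)}-\mathbf x^{(0)}\|_2^2\le7L$.*

*Proof:* By monotonicity, all iterates lie in $\mathcal S$. Consider one iteration, and put $\mathbf v=\mathbf x^+-\mathbf x$ and $\Delta=f(\mathbf x)-f(\mathbf x^+)$. The decreases $\Delta$ sum to at most $N^2$ over the whole run.

Each $x_n^+$ minimizes $u_n$. Hence, for every $A\subseteq\{1,\dots,N\}$,

$$f(\mathbf x+\mathbf v_A)\le u(\mathbf x+\mathbf v_A)\le u(\mathbf x)=f(\mathbf x).\tag{6}$$

There is a set $A$ with $|\sum_{n\in A}v_n|\ge\|\mathbf v\|_1/\pi$ [10, Lemma 6.3]. For this set, (1) gives

$$\|\mathbf v\|_1^4\le2\pi^4N\|\hat v_A\|_4^4 .\tag{7}$$

(a) By (6) and the triangle inequality, $\|\hat v_A\|_4\le2\|\hat x\|_4$. So (7) gives $\|\mathbf v\|_1^4\le96\pi^4N^3$. Sum the resulting bound on $\|\mathbf v\|_1$ over the iterations.

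(b) Put $d_n=-2\,\mathrm{Re}(g_n^*v_n)$. Inequality (6) says that $D(\mathbf v_A)\le\sum_{n\in A}d_n$ for every $A$. Taking singletons shows that each $d_n\ge0$. Lemma 1 and (7) now give

$$\|\mathbf v\|_1^4\le12\pi^4N\sum_nd_n=12\pi^4N\big(\Delta+D(\mathbf v)\big).\tag{8}$$

The margin gives $f(\mathbf x)\ge u(\mathbf x^+)\ge f(\mathbf x^+)+\eta D(\mathbf v)$, so $D(\mathbf v)\le\Delta/\eta$. Therefore $\|\mathbf v\|_1^4\le24\pi^4N\Delta/\eta$. Sum over the iterations and apply Hölder's inequality.

(c) By (2), $|y_n|\ge N^2/7$. Then (4) gives $\|\mathbf v\|_2^2\le7\Delta/N^2$. Sum over the iterations and apply the Cauchy–Schwarz inequality. ∎

Inequality (8) does not use the margin, and it implies $\|\mathbf v\|_1^3\le24\pi^4N\|\mathbf g\|_\infty$. So even without a margin, a step can move much farther than $N^{2/3}$ only at a point where $\|\mathbf g\|_\infty$ is much larger than $N$.

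### C. Iteration Lower Bounds

It remains to show that making progress from a random start requires moving far.

**Lemma 4.** *There are absolute constants $\rho,\delta\in(0,1)$ and $C_0$ such that the following holds. If $\mathbf x^{(0)}$ has independent uniform phases, then with probability at least $0.99$:*

*(i) $N^2/3\le\mathrm{ISL}(\mathbf x^{(0)})\le N^2$ and $\|\mathbf g^{(0)}\|_2\le C_0N^{3/2}$;*

*(ii) every $\mathbf x\in\mathcal C$ with $\|\mathbf x-\mathbf x^{(0)}\|_2^2\le\rho N$ has $\Gamma(\mathbf x)>\delta N^2$.*

*Proof:* See Appendix A. ∎

**Theorem 5.** *Fix $\alpha\in(0,1)$. There is $c_\alpha>0$ such that, on the event of Lemma 4, every MM run with separable majorizers satisfies*

$$\mathrm{ISL}(\mathbf x^{(l)})\ge(1-\alpha)\,\mathrm{ISL}(\mathbf x^{(0)})\quad\text{and}\quad\Gamma(\mathbf x^{(l)})>\delta N^2$$

*in each of the following ranges:*

*(a) $l\le c_\alpha N^{1/4}$, with no further assumption;*

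*(b) $l\le c_\alpha(\eta N)^{1/3}$, if all majorizers have margin $\eta$;*

*(c) $l\le c_\alpha N$, if all majorizers are diagonal with $\min_nb_n\ge N^2/6$.*

*Case (c) includes MISL, MWISL and MWISL-Diag with unit weights, and all diagonal majorizers with $b_1=\dots=b_N$.*

*Proof:* Put $\rho'=\min\{\rho,(\alpha/(6C_0))^2\}$. For points of $\mathcal C$ we have $\|\mathbf x-\mathbf x'\|_2^2\le2\|\mathbf x-\mathbf x'\|_1$. So for small enough $c_\alpha$, Lemma 3 gives $\|\mathbf x^{(l)}-\mathbf x^{(0)}\|_2^2\le\rho'N$ in each case.

The bound on $\Gamma$ now follows from Lemma 4. By convexity,

$$f(\mathbf x^{(0)})-f(\mathbf x^{(l)})\le2\|\mathbf g^{(0)}\|_2\sqrt{\rho'N}\le\alpha N^2/3,$$

which gives the bound on the ISL. The last sentence of the theorem follows from Section II-B and Proposition 2. ∎

## IV. ISL Minimization with a Random-Block Majorization Function

Proposition 2 constrains the average curvature, but it allows a few curvatures to be much smaller than the average. We now exploit this. For $\mathbf x\in\mathcal S$, put

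$$p=\frac1{100}\min\{N^{-1/3},\,N/\Lambda\}.\tag{9}$$

By (2), $p\ge cN^{-1/2}$. Call a set $I\subseteq\{1,\dots,N\}$ *admissible* if

$$|I|\le6pN,\qquad\max_{k\ne0}|I\cap(I+k)|\le N^{1/3},\qquad\|\mathbf T_{I,I}\|\le2N .\tag{10}$$

The empty set is admissible.

**Lemma 6.** *If $I$ is admissible, then (3) with*

$$b_n=\begin{cases}50N,&n\in I,\\120N^2,&n\notin I,\end{cases}\tag{11}$$

*is a majorizer with margin $1$.*

*Proof:* Let $\mathbf z\in\mathcal C$ and $\mathbf v=\mathbf z-\mathbf x$, so that $|v_n|\le2$. Put $\mathbf a=\mathbf v_I$ and $\mathbf e=\mathbf v-\mathbf a$. Lemma 1 gives

$$D(\mathbf v)\le8\mathbf a^H\mathbf T\mathbf a+12\|\hat a\|_4^4+8\mathbf e^H\mathbf T\mathbf e+12\|\hat e\|_4^4 .$$

For $k\ne0$, the sum $\sum_na_n^*a_{n+k}$ has at most $N^{1/3}$ nonzero terms. Hence

$$\|\hat a\|_4^4=\sum_k\Big|\sum_na_n^*a_{n+k}\Big|^2\le(1+N^{1/3})\|\mathbf a\|_2^4\le8N^{1/3}|I|\,\|\mathbf a\|_2^2\le\tfrac N2\|\mathbf a\|_2^2 .$$

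Also $\|\hat e\|_4^4\le4N^2\|\mathbf e\|_2^2$ and $\|\mathbf T\|\le N^2$. Therefore

$$D(\mathbf v)\le22N\|\mathbf a\|_2^2+56N^2\|\mathbf e\|_2^2\le\tfrac12\sum_nb_n|v_n|^2 .\qquad∎$$

Admissible sets can be found by sampling. Let $\mathcal K=\{k\ne0:|r_k|>N^{9/10}\}$ be the set of lags with large sidelobes. Form $J$ by including each index independently with probability $p$, and put

$$I=\{n\in J:\ n+k\notin J\text{ for all }k\in\mathcal K\}.\tag{12}$$

**Lemma 7.** *For $\mathbf x\in\mathcal S$, the set (12) is admissible with probability at least $1-\exp(-cN^{1/10})$. Moreover, for each $n$, the probability that $I$ is admissible and contains $n$ is at least $p/2$.*

*Proof:* See Appendix B. ∎

The procedure is given in Algorithm 1, where $\mathbf F$ is the FFT matrix of order $2N$.

> **Algorithm 1:** Random-block MM for ISL minimization.
>
> **Require:** $\mathbf x^{(0)}\in\mathcal S$. Set $l=0$ and repeat:
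>
> 1. $\mathbf a=\mathbf F[\mathbf x^{(l)T},\mathbf 0_{1\times N}]^T$ and $\Lambda=\max_i|a_i|^2$.
> 2. $\mathbf r=\frac1{2N}\mathbf F^H|\mathbf a|^2$ and $\mathbf g=\frac1{2N}\mathbf F_{:,1:N}^H(|\mathbf a|^2\circ\mathbf a)$.
> 3. Compute $p$ from (9) and draw $I$ according to (12).
> 4. If $I$ is not admissible, replace it by the empty set.
> 5. With $\mathbf b$ from (11), set $x_n^{(l+1)}=e^{j\arg(b_nx_n^{(l)}-g_n)}$ for all $n$.
> 6. $l\leftarrow l+1$.

Step 4 makes every iteration an exact MM step, and it can be carried out in polynomial time. By Lemma 7, omitting it changes a run of $L$ iterations with probability at most $L\exp(-cN^{1/10})$. The remaining steps take three FFTs and $O(N)$ expected further operations, since $|\mathcal K|\le2N^{1/5}$ on $\mathcal S$.

## V. Convergence Analysis

A large spectral peak $\Lambda$ forces a small block in (9), and nothing prevents such a peak from appearing during the run. The next lemma shows that a large peak also forces a large $\mathbf g$, which compensates for the smaller block.

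**Lemma 8.** *For every $\mathbf x\in\mathbf C^N$, we have $\|\hat x\|_\infty^3\le C\|\mathbf g\|_1\log^3N$.*

*Proof:* See Appendix C. ∎

**Theorem 9.** *At every $\mathbf x\in\mathcal S$, one iteration of Algorithm 1 satisfies*

$$\mathbb E[f(\mathbf x)-f(\mathbf x^+)]\ \ge\ \frac{p\,\Gamma(\mathbf x)}2\ \ge\ \frac{c\min\{\Gamma(\mathbf x),N^2\}}{N^{1/3}\log^2N}.\tag{13}$$

*For any $\mathbf x^{(0)}\in\mathcal S$ and $\epsilon\in(0,1]$, the expected number of iterations to reach an $\epsilon$-stationary point is at most $C\epsilon^{-1}N^{1/3}\log^2N$.*

*Proof:* By Lemma 6 and (4), the decrease is at least $\sum_{n\in I}\gamma_n$. Lemma 7 then gives the first inequality in (13).

Lemma 8 and (5) give $\Lambda\le CN^{4/3}(1+\Gamma/N^2)^{2/3}\log^2N$. Hence

$$p\ge\frac{c\,(1+\Gamma/N^2)^{-2/3}}{N^{1/3}\log^2N},$$

which gives the second inequality.

Let $t$ be the first index at which $\Gamma(\mathbf x^{(t)})\le\epsilon N^2$. The total decrease is at most $N^2$, so summing (13) gives

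$$N^2\ge\frac{c\,\epsilon N^{5/3}}{\log^2N}\,\mathbb E\min\{t,L\}$$

for every $L$. Let $L\to\infty$. ∎

For $\epsilon=\delta$, Theorem 9 matches Theorem 5(b) up to the factor $\log^2N$. The same is true when progress is measured by the ISL itself.

**Corollary 10.** *There are absolute constants $c_1,C_1>0$ with the following property. On the event of Lemma 4, $\lceil C_1N^{1/3}\log^2N\rceil$ iterations of Algorithm 1 lower the ISL by at least $c_1N^2$ in expectation.*

*Proof:* Let $t$ be the first index with $\|\mathbf x^{(t)}-\mathbf x^{(0)}\|_2^2>\rho N$. Before time $t$ we have $\Gamma>\delta N^2$, so $\mathbb Et\le CN^{1/3}\log^2N$ by Theorem 9. Put $X=f(\mathbf x^{(0)})-f(\mathbf x^{(t)})$ and $Y=\sum_{l<t}p_l$, where $p_l$ is the value of (9) at iteration $l$. By (13), $\mathbb EX\ge\frac12\delta N^2\,\mathbb EY$.

Consider one step $\mathbf v$ with decrease $\Delta$. The inequality $u(\mathbf x^+)\le u(\mathbf x)$ and the margin give $\Delta\ge\frac12\sum_nb_n|v_n|^2$. Also $\sum_n1/b_n\le p$, by (10) and (11). Thus $\|\mathbf v\|_1^2\le2p\Delta$.

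Summing over the steps gives $\rho N/2\le\|\mathbf x^{(t)}-\mathbf x^{(0)}\|_1\le\sqrt{2XY}$. Taking expectations,

$$\frac{\rho N}2\le\sqrt{2\,\mathbb EX\,\mathbb EY}\le\frac{2\,\mathbb EX}{\sqrt\delta\,N}.$$

So $\mathbb EX\ge\rho\sqrt\delta N^2/4$. The expected decrease after $L$ iterations is at least $\mathbb EX-N^2\Pr(t>L)$. Markov's inequality completes the proof. ∎

## VI. Conclusion

For the unweighted ISL and a random start, MWISL and MWISL-Diag need $\Omega(N)$ iterations, although their total curvature is optimal up to a constant. Distributing the curvature unevenly reduces the count to $O(N^{1/3}\log^2N)$. No separable majorizer with a fixed margin can reduce it below order $N^{1/3}$.

Without a margin, we have proved only that the optimal exponent lies between $1/4$ and $1/3$. Closing this gap, removing the logarithms, and treating general weights and the $\ell_p$ criteria of [3] remain open. The results are asymptotic, the constants have not been optimized, and we report no numerical experiments.

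## Appendix A: Proof of Lemma 4

Write $\mathbf x=\mathbf x^{(0)}$ with $x_n=e^{j\phi_n}$, and let $\nabla$ denote the gradient in the phases. Expanding in a Fourier series gives the Poincaré inequality $\mathrm{Var}\,Z\le\mathbb E\|\nabla Z\|_2^2$. Applied to $|Z|^2$, it gives

$$\mathrm{Var}|Z|^2\le4\,\mathbb E\big[|Z|^2\|\nabla Z\|_2^2\big]\le\tfrac12\mathbb E|Z|^4+8\,\mathbb E\|\nabla Z\|_2^4 .$$

Consequently,

$$\mathbb E|Z|^4\le18\,\mathbb E\|\nabla Z\|_2^4\quad\text{whenever }\mathbb EZ=0.\tag{14}$$

We also use $\mathbb E|\hat x(\theta)|^{2k}\le k!\,N^k$.

*Step 1: Moments of the gradient and Hessian.* Let $h_k$ be the coefficients of $\hat x^2$. From $g_n=\sum_{a+b-c=n}x_ax_bx_c^*$ we get

$$\partial g_n/\partial\phi_m=j(2r_{n-m}x_m-h_{n+m}x_m^*),$$

so $\|\nabla g_n\|_2\le3\|\hat x\|_4^2$. Invariance under a common phase rotation gives $\mathbb Eg_n=0$. Hence (14) yields $\mathbb E|g_n|^4\le CN^4$.

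The real symmetric matrix $\mathbf M=[\partial\tau_n/\partial\phi_m]$ has entries

$$M_{n,m}=\mathrm{Re}\big(2x_n^*r_{n-m}x_m-x_n^*h_{n+m}x_m^*\big)-1_{\{n=m\}}\mathrm{Re}(x_n^*g_n).$$

Consider $\mathbf T$ and the matrix $[h_{n+m}]$ with its columns reversed. Each is a submatrix of a circulant matrix of order $2N$ with singular values $|\hat x(\pi i/N)|^2$. The triangle inequality for the Schatten 4-norm therefore gives

$$\mathbb E\,\mathrm{Tr}(\mathbf M^4)\le CN^5 .\tag{15}$$

*Step 2: The gradient is large.* We have $f=\frac12\sum_{a+b=c+d}x_ax_bx_c^*x_d^*$. The quadruples with $a<c<d<b$ give at least $cN^3$ distinct nonconstant characters, each with coefficient $2$. Thus

$$cN^3\le\mathrm{Var}f\le4\,\mathbb E\|\boldsymbol\tau\|_2^2\le CN^3 .$$

Since $\mathbb E\,\mathrm{ISL}=N(N-1)/2$, the bounds on the ISL in (i) hold with probability $1-o(1)$.

By (15) and $\mathbb E\|\boldsymbol\tau\|_2^4\le CN^6$,

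$$\mathrm{Var}\|\boldsymbol\tau\|_2^2\le4\,\mathbb E\|\mathbf M\boldsymbol\tau\|_2^2\le CN^{11/2}.$$

So there is $c_0>0$ such that $\|\boldsymbol\tau\|_2^2\ge c_0N^3$ with probability $1-o(1)$.

*Step 3: A nearby better point.* For a constant $s\in(0,1]$, put $z_n=x_ne^{-js\tau_n/N}$ and $\mathbf v=\mathbf z-\mathbf x$. Then $\mathbb E\|\mathbf v\|_2^4\le Cs^4N^2$, and $\mathbb E\hat v(\theta)=0$ by rotation invariance.

With $\mathbf z_\theta=[z_ne^{jn\theta}]_n$, differentiation gives

$$\|\nabla\hat v(\theta)\|_2\le\|\mathbf v\|_2+(s/N)\|\mathbf M\mathbf z_\theta\|_2 .$$

Moreover,

$$\int\|\mathbf M\mathbf z_\theta\|_2^4\le N\int\mathbf z_\theta^H\mathbf M^4\mathbf z_\theta=N\,\mathrm{Tr}(\mathbf M^4).$$

By (14) and (15), $\mathbb E\|\hat v\|_4^4\le Cs^4N^2$. Lemma 1 and the Cauchy–Schwarz inequality then give $\mathbb ED(\mathbf v)\le Cs^2N^2$.

The inequality $|e^{ja}-1-ja|\le a^2/2$ gives

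$$f(\mathbf z)-f(\mathbf x)+100N\|\mathbf v\|_2^2\le-\frac{2s}N\|\boldsymbol\tau\|_2^2+U,$$

where

$$U=\frac{s^2}{N^2}\sum_n|g_n|^3+D(\mathbf v)+100N\|\mathbf v\|_2^2 .$$

Here $U\ge0$ and $\mathbb EU\le Cs^2N^2$. By Markov's inequality, there is $C_0\ge c_0$, independent of $s$, such that $U\le C_0s^2N^2$ and $\|\mathbf g\|_2\le C_0N^{3/2}$ with probability at least $0.995$.

Take $s=c_0/C_0$. With probability at least $0.99$, statement (i) holds and

$$f(\mathbf z)+100N\|\mathbf v\|_2^2\le f(\mathbf x)-c_0sN^2 .$$

*Step 4: The whole neighborhood.* Let $\mathbf x'\in\mathcal C$ satisfy $\|\mathbf x'-\mathbf x\|_2^2\le\rho N$. Convexity at $\mathbf x$ gives $f(\mathbf x')\ge f(\mathbf x)-2C_0\sqrt\rho N^2$. Using $\mathbf z$ in the definition of $\Gamma(\mathbf x')$, together with convexity at $\mathbf x'$, we obtain

$$\Gamma(\mathbf x')\ge f(\mathbf x')-f(\mathbf z)-50N\|\mathbf z-\mathbf x'\|_2^2\ge(c_0s-2C_0\sqrt\rho-100\rho)N^2 .$$

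Choosing $\rho$ and $\delta$ small enough proves (ii). ∎

## Appendix B: Proof of Lemma 7

We use the following form of the matrix Chernoff inequality [11, Theorem 1.1]. Let $\mathbf X_i$ be independent positive semidefinite matrices of order $d$ with $\|\mathbf X_i\|\le M$. Then

$$\Pr\Big(\Big\|\sum_i\mathbf X_i\Big\|\ge t\Big)\le d\,2^{-t/M}\quad\text{whenever }t\ge6\Big\|\sum_i\mathbb E\mathbf X_i\Big\| .\tag{16}$$

The decoupling argument below is the standard one for random submatrices [12], [13]. We call an event *likely* if it fails with probability at most $\exp(-cN^{1/10})$.

Since $pN\ge c\sqrt N$, the event $|J|\le6pN$ is likely by (16).

For $k\ge1$, split the indicators of the events $\{n,n+k\in J\}$ according to the parity of $\lfloor n/k\rfloor$. Each of the two families is independent, and its sum has mean at most $p^2N\le10^{-4}N^{1/3}$. Apply (16) with $t=N^{1/3}/2$ and take a union bound over $k$. This shows that the second condition in (10) is likely.

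For the third condition, let $\mathbf H$ be $\mathbf T$ with the main diagonal and the diagonals in $\mathcal K$ set to zero. Since $\sum_{k\ne0}|r_k|^2\le2N^2$, we have $|\mathcal K|\le2N^{1/5}$ and $\sum_{k\in\mathcal K}|r_k|\le2N^{11/10}$. Hence

$$\|\mathbf H\|\le\Lambda+2N^{11/10}\le N^2,\qquad p\|\mathbf H\|\le N/50 .$$

Each entry of $\mathbf H$ has modulus at most $N^{9/10}$, and each row and column has squared norm at most $2N^2$. By (12), $\mathbf T_{I,I}$ is $N$ times the identity plus $\mathbf H_{I,I}$. It therefore suffices to show that $\|\mathbf H_{J,J}\|\le N$ is likely.

Fix a set $\sigma$ of indices. The sets $J_1=J\cap\sigma$ and $J_2=J\setminus\sigma$ are independent. We apply (16) three times.

1. Use the outer products of the columns of $\mathbf H$ selected by $J_2$, with $M=2N^2$. It is likely that $\|\mathbf H_{:,J_2}\|^2\le6N^2/(2500p)$.
2. Use the squared moduli of the entries of a row, with $M=N^{9/5}$, and take a union bound over the rows. It is likely that every row of $\mathbf H_{:,J_2}$ has squared norm at most $N^{19/10}$.
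3. Condition on a set $J_2$ with both properties. Use the outer products of the rows of $\mathbf H_{:,J_2}$ selected by $J_1$, with $M=N^{19/10}$. It is likely that $\|\mathbf H_{J_1,J_2}\|^2\le36N^2/2500$.

Now let $\sigma$ be a uniformly random set. Since $\mathbf H$ has zero diagonal, $\mathbf H_{J,J}$ is four times the average over $\sigma$ of $\mathbf H_{J_1,J_2}$, padded with zeros. Thus

$$\|\mathbf H_{J,J}\|\le0.48N+4N^2\Pr\big(\|\mathbf H_{J_1,J_2}\|>0.12N\ \big|\ J\big).$$

By Markov's inequality, it is likely that the last term is at most $N/2$. This proves the first claim.

Finally, $\Pr(n\in I)\ge p(1-p|\mathcal K|)\ge0.9p$. Since $p\ge cN^{-1/2}$, subtracting the probability of inadmissibility leaves at least $p/2$. ∎

## Appendix C: Proof of Lemma 8

The idea of recovering the Fourier coefficients of $|\hat x|^4$ by an integration by parts is adapted from Ryabykh's regularity theorem; see [14].

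Index the sequence by $0,\dots,n$, where $n=N-1$. Put

$$P=\hat x,\qquad W=|P|^2,\qquad Q=WP=\sum_{m=-n}^{2n}q_me^{jm\theta}.$$

Then $q_m=g_m$ for $0\le m\le n$. Let $s_k$ be the Fourier coefficients of $W^2$, and define

$$A_k=\sum_{m=0}^n\Big(1-\frac mn\Big)x_m^*q_{m+k},\qquad B_k=\sum_{m=0}^n\frac mnx_mq_{m-k}^* .$$

The sum $A_k+B_k$ is the $k$th Fourier coefficient of

$$W^2-\frac jnW\big(P(P')^*+P'P^*\big)=W^2-\frac j{2n}(W^2)' .$$

Therefore

$$s_k=A_k+B_k-\frac k{2n}s_k .\tag{17}$$

Let $K\ge0$ be the Fejér kernel with coefficients $K_k=\max\{1-|k|/\kappa,0\}$. The integer $\kappa\le n$ is chosen below. Define the translation-invariant norms

$$\|h\|_{q,*}=\max_\phi\Big(\int K(\theta-\phi)|h(\theta)|^q\Big)^{1/q},$$

and put $\Omega=\|P\|_{4,*}^4$. Modulating $\mathbf x$ does not change $\|P\|_\infty$ or $\|\mathbf g\|_1$, so we may assume that $\Omega=\int KW^2$. Since $s_0\ge0$ and $s_{-k}=s_k^*$,

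$$\Omega\le2\Big|\sum_{k\ge0}K_ks_k\Big| .\tag{18}$$

We use the following multiplier bound. Suppose that $\{\mu_m\}$ is supported on at most $N$ consecutive integers and has total variation $V$. Summation by parts and the $L^1$ bound for Dirichlet kernels give $\|\hat\mu\|_1\le CV\log N$. So multiplying Fourier coefficients by $\mu_m$ increases $\|\cdot\|_\infty$ or $\|\cdot\|_{q,*}$, $q\ge1$, by a factor of at most $CV\log N$.

Substitute (17) into (18), and split $\sum_{k\ge0}K_kA_k$ into two parts.

*Terms with $m+k\le n$.* Their sum is

$$\sum_{i=0}^ng_i\Big(\sum_{m=0}^iK_{i-m}\big(1-\tfrac mn\big)x_m\Big)^* .$$

Each inner multiplier has total variation at most $4$. So this part has modulus at most $C\|\mathbf g\|_1\|P\|_\infty\log N$.

*Terms with $m+k>n$.* Their sum is $\int KQ_+P_+^*$, where

$$Q_+=\sum_{n<i\le2n}q_ie^{ji\theta},\qquad P_+=\sum_{n-\kappa<m\le n}\Big(1-\frac mn\Big)x_me^{jm\theta}.$$

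The multiplier bound gives

$$\|Q_+\|_{4/3,*}\le C\,\Omega^{3/4}\log N,\qquad\|P_+\|_{4,*}\le C\frac\kappa N\,\Omega^{1/4}\log N .$$

By Hölder's inequality, this part has modulus at most $C(\kappa/N)\,\Omega\log^2N$.

Reversing the sequence turns $B_k^*$ into $A_k$, so $\sum_{k\ge0}K_kB_k$ obeys the same two bounds.

For the last term of (17), note that the convolution of $K$ and $W^2$ has coefficients $K_ks_k$ and supremum $\Omega$. Applying the multiplier $k/(2n)$ on $0\le k<\kappa$ bounds this term's contribution by $C(\kappa/N)\,\Omega\log N$.

Altogether,

$$\Omega\le C\|\mathbf g\|_1\|P\|_\infty\log N+C\frac\kappa N\,\Omega\log^2N .$$

Choose $\kappa=\lfloor cN/\log^2N\rfloor$, with $c$ small enough that the last term is at most $\Omega/2$.

By Bernstein's inequality, $|P|\ge\|P\|_\infty/2$ within distance $1/(2N)$ of a maximizer of $|P|$. Also $K(\theta)\ge\kappa/2$ for $|\theta|\le1/(2N)$. Hence $\Omega\ge c(\kappa/N)\|P\|_\infty^4$. Combining the two bounds on $\Omega$ proves the lemma. ∎
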